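# The Computational Price of Not Linking a Non-probability Sample to Its Reference Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacked-sample likelihoods estimate participation probabilities without identifying the units that a non-probability sample shares with its reference sample. We show that this omission has a computational price. We consider a correct logistic model with $d$ bounded covariates and participation probabilities of at least $1/2$. The reference sample is a Poisson sample of size about $n$ with comparable weights, and the population size and coefficients are polynomially bounded in $n$. Global maximizers of the implicit logistic regression likelihood and of its pseudo-likelihood version have mean squared error $O(d\log n/n)$ without any linkage. Now let a polynomial-time procedure link $k\le n$ reference records, chosen adaptively, and let $n=d^a$ for any fixed integer $a\ge2$. If standard worst-case lattice problems are hard for quantum algorithms, its worst-case mean squared error cannot be $O(1/\{d\max(k,\sqrt n)\})$. An explicit polynomial-time procedure attains $O(d^4\log n/\max(k,\sqrt n))$. The same bounds hold for the standardized Hájek mean, provided the weights are computed without the outcome and lie between $1$ and $n$.

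**Keywords:** data combining, non-probability sample, participation probabilities, record linkage, computational lower bound.

## 1. Introduction

Matching two lists is one of the oldest ways to measure coverage. Sekar and Deming (1949) assessed the registration of births and deaths by comparing a register with an independent canvass, and Fellegi and Sunter (1969) gave such comparisons a statistical theory. Reliable matching still needs identifiers or clerical review. An agency that wishes to use a large administrative file must therefore decide how much matching to pay for.

Quasi-randomization methods suggest that none is needed. They estimate each unit's probability of participating in the file by comparing the file's covariates with those of a probability reference sample. Chen, Li and Wu (2020), hereafter CLW, use a weighted pseudo-likelihood. Elliott (2009) and Wang, Valliant and Li (2021) work with pooled data. Kim and Tam (2021) and Liu, Scholtus and de Waal (2023), in contrast, try to identify the common units.

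Beresovsky, Gershunskaya and Savitsky (2023), hereafter BGS, argue that the samples can be stacked whatever their overlap. Building on Beresovsky (2019) and Savitsky et al. (2023), they study implicit logistic regression (ILR) and introduce a pseudo-likelihood version (PILR). Both improve on CLW in their experiments, particularly when a large file is paired with a small reference sample. Beaumont et al. (2024) later derived best linear unbiased estimating equations for unknown overlap, and Morikawa and Kim (2026) obtained efficiency bounds when the overlap is observed. These results keep the model fixed and compare variances of the same order.

The ILR and PILR criteria are not concave, whereas the likelihood of linked records is. We ask how much accuracy can be *computed* when only $k$ of about $n$ reference records can be linked. We work with files in which every unit participates with probability at least $1/2$, under the conditions of Section 2.1. Up to factors polynomial in the number of covariates $d$ and in $\log n$, the answers are as follows.

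- With unlimited computation, ILR and PILR have mean squared error at most $1/n$ with no links.
- In polynomial time, and under a standard lattice assumption, the best worst-case mean squared error is $1/\max(k,\sqrt n)$. This holds even when $n$ is an arbitrarily high fixed power of $d$.

In this worst-case sense, the first $\sqrt n$ links gain nothing. Beyond that number, one may as well discard the unlinked reference records. The lower bound applies to every polynomial-time method of estimating the probabilities, including trees and other machine learning methods.

The closest work lies outside survey sampling. Song et al. (2020) compare convex and non-convex estimators for logistic regression with noisy labels. Under their regularity conditions, both attain the optimal rate. Diakonikolas et al. (2023) found a quadratic gap in sample size for learning halfspaces with random label noise, for statistical query algorithms and low-degree tests. Our gap is also quadratic, but it applies to all polynomial-time algorithms under a worst-case assumption. It further allows overlapping samples from a finite population and adaptive linkage.

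Proving statistical lower bounds by reduction follows Berthet and Rigollet (2013). We reduce from the continuous learning with errors problem of Bruna et al. (2021), and use a periodic Gaussian weight as they do. Diakonikolas et al. (2022) and Tiegel (2023) combined such reductions with polynomial features to treat adversarial label noise, and the former also mix over the spacing of the hidden periodic structure. Our model is correctly specified and can be estimated consistently in polynomial time. The main step is to keep one slab of the periodic structure and blur all the others until a reference sample of size $n$ cannot detect them.

Section 2 gives the setup and the methods. Section 3 states and discusses the bounds, and Section 4 concludes. The theorems are proved in the Appendices.

## 2. Estimation of participation probabilities with limited linkage

### 2.1 Setup and notation

A population $U$ has $N$ units, with fixed covariates $\mathbf x_i\in\mathbb R^d$ and fixed outcomes $y_i$. Put
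$$\mu=N^{-1}\sum_{i\in U}y_i,\qquad S_y^2=N^{-1}\sum_{i\in U}(y_i-\mu)^2,$$
and suppose that $S_y>0$. The indicators of the convenience sample $S_c$ and the reference sample $S_r$ are $I_{ci}$ and $I_{ri}$, with means $\pi_{ci}$ and $\pi_{ri}$. Write $\pi_{ci}(\boldsymbol\beta)=\operatorname{expit}(\boldsymbol\beta^T\mathbf x_i)$.

For integers $d\ge2$ and $n\ge d^2$, let $\mathcal P(d,n)$ be the class of populations and designs satisfying the following conditions.

- **A1:** All $2N$ indicators are independent.
- **A2:** $\pi_{ci}=\pi_{ci}(\boldsymbol\beta_0)\ge1/2$ for all $i$, for some $\boldsymbol\beta_0$ in $\mathcal B=\{\boldsymbol\beta:\|\boldsymbol\beta\|\le n^4\}$.
- **A3:** For a known number $r$, we have $r\le\pi_{ri}\le2r$ and $n\le Nr\le3n$.
- **A4:** $\mathbf x_i\in[-1,1]^d$ and $N\le n^6$.

The expected reference sample size is thus between $n$ and $6n$. Other fixed exponents in A2 and A4 would change only the constants in our upper bounds. Let $\mathcal P_0(d,n)$ be the subclass in which $\pi_{ri}\equiv r$ and $N\ge n^5$.

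The analyst receives each sample as a randomly ordered list of records $(\mathbf x_i,\pi_{ri})$. Outcomes are recorded on $S_c$. No identifiers or population totals are available. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.2 Three criteria for unlinked samples

The criteria compared by BGS are
$$\ell^{CLW}(\boldsymbol\beta)=\sum_{S_c}\boldsymbol\beta^T\mathbf x_i+\sum_{S_r}\pi_{ri}^{-1}\log\{1-\pi_{ci}(\boldsymbol\beta)\},$$
$$\ell^{ILR}(\boldsymbol\beta)=\sum_{S_c}\log\frac{\pi_{ci}(\boldsymbol\beta)}{\pi_{ci}(\boldsymbol\beta)+\pi_{ri}}+\sum_{S_r}\log\frac{\pi_{ri}}{\pi_{ci}(\boldsymbol\beta)+\pi_{ri}},$$
$$\ell^{PILR}(\boldsymbol\beta)=\sum_{S_c}\log\frac{\pi_{ci}(\boldsymbol\beta)}{\pi_{ci}(\boldsymbol\beta)+1}+\sum_{S_r}\pi_{ri}^{-1}\log\frac{1}{\pi_{ci}(\boldsymbol\beta)+1}.$$
Only the first is concave in general. In view of A2, we convert an estimate $\hat{\boldsymbol\beta}$ into probabilities by
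$$\hat\pi(\mathbf x)=\max\{1/2,\operatorname{expit}(\hat{\boldsymbol\beta}^T\mathbf x)\}.\tag{1}$$

### 2.3 Procedures with a linkage budget

To *link* a reference record is to learn, without error, whether its unit belongs to $S_c$. A *$k$-link procedure* is a randomized algorithm that receives $d,n,r$ and the two lists, without the outcomes. It links at most $k$ records, and each choice may depend on earlier answers. It returns a function $\hat\pi(\mathbf x)$ with values in $[1/n,1]$, which need not be logistic.

A procedure runs in *polynomial time* if computing and evaluating $\hat\pi$ take time polynomial in $n$. As is customary, we describe algorithms with real arithmetic and elementary functions and omit routine rounding. The covariates in our lower bound have only $O(\log n)$ binary digits.

### 2.4 Inverse probability weighted estimator

The Hájek estimator is $\hat\mu=\sum_{S_c}y_i\hat\pi(\mathbf x_i)^{-1}/\sum_{S_c}\hat\pi(\mathbf x_i)^{-1}$. We use the losses
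$$L_\pi=\frac1N\sum_{i\in U}\{\hat\pi(\mathbf x_i)-\pi_{ci}\}^2,\qquad L_\mu=\frac{(\hat\mu-\mu)^2}{S_y^2},$$
with $L_\mu=0$ if $S_c$ is empty.

**Lemma 2.1.** *On $\mathcal P(d,n)$, if $\hat\pi\ge1/2$, then $L_\mu\le512L_\pi+W$, where $W\ge0$ and $EW\le C/N\le C/n$.*

*Proof.* Let $Z=\sum_{S_c}(y_i-\mu)/\pi_{ci}$. By A1 and A2, $EZ^2\le NS_y^2$. Also $|1/\hat\pi(\mathbf x_i)-1/\pi_{ci}|\le4|\hat\pi(\mathbf x_i)-\pi_{ci}|$. When $|S_c|\ge N/4$, the Cauchy–Schwarz inequality gives
$$|\hat\mu-\mu|\le4|Z|/N+16S_yL_\pi^{1/2}.$$
Always $L_\mu\le N$, and Hoeffding's inequality gives $P(|S_c|<N/4)\le e^{-N/8}$. Take $W=32Z^2/(NS_y)^2+N\,1\{|S_c|<N/4\}$. ∎

## 3. Theoretical properties

### 3.1 Accuracy of the stacked likelihoods

**Theorem 3.1.** *Let $\ell$ be $\ell^{ILR}$ or $(r/8)\ell^{PILR}$, and let $\Delta\ge0$. Suppose that $\hat{\boldsymbol\beta}\in\mathcal B$ satisfies $\ell(\hat{\boldsymbol\beta})\ge\max_{\mathcal B}\ell-\Delta$. Then on $\mathcal P(d,n)$ the estimator (1) satisfies*
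$$EL_\pi+EL_\mu\le C\,\frac{d\log n+\Delta}{n}.$$

The proof is in Appendix A. The bound is a finite-sample, uniform counterpart of the root-$n$ rate in Theorem 3.1 of BGS. It supports their view that the overlap can be ignored, provided the criterion can be maximized.

### 3.2 Lower bound for polynomial-time procedures

In the *continuous learning with errors* problem, one observes independent pairs $(\mathbf u,z)$ with $\mathbf u\sim N(\mathbf 0,\mathbf I_m)$ and $z\in[0,1)$. In the *null* case, $z$ is uniform and independent of $\mathbf u$. In the *planted* case,
$$z=\sqrt m\,\mathbf w^T\mathbf u+e\pmod 1,\qquad e\sim N(0,\alpha^2),\tag{2}$$
where $e$ is independent noise and $\mathbf w$ is a hidden, uniformly random unit vector shared by all pairs. We assume the following.

- **H:** For every efficiently computable $\alpha=\alpha(m)<1/3$ with $1/\alpha$ polynomially bounded, no algorithm running in time polynomial in $m$ distinguishes the two cases with error probabilities tending to zero.

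Bruna et al. (2021) proved that such an algorithm would give a polynomial-time quantum algorithm for approximating the lattice problems GapSVP and SIVP within polynomial factors, on every lattice. Their theorem requires $\gamma\ge2\sqrt m$, $\beta\in(0,1)$ and $\gamma/\beta$ polynomially bounded. In their normalization, (2) has $\gamma=\sqrt{2\pi m}$ and $\beta=\sqrt{2\pi}\,\alpha$. Thus H follows from a standard worst-case assumption of lattice cryptography.

**Theorem 3.2 (Lower bound).** *Assume H. Fix an integer $a\ge2$ and let $n=d^a$. Let $k=k(d)\in\{0,\dots,n\}$ be computable in time polynomial in $d$, and put*
$$\kappa=\max(k,\sqrt n).$$
*For every polynomial-time $k$-link procedure, neither $d\kappa L_\pi$ nor $d\kappa L_\mu$ is bounded in probability uniformly over $\mathcal P_0(d,n)$ as $d\to\infty$. In particular, for either loss $L$,*
$$\limsup_{d\to\infty}\ d\kappa\sup_{\mathcal P_0(d,n)}EL=\infty.$$

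The proof is in Appendix B. In the populations constructed there, participation is almost certain except in a thin slab of unknown orientation, where it falls to $1/2$. The slab holds a fraction of order $d^{-3/4}/\kappa$ of the units. Each covariate vector is shared by order $\log n$ participants, so matching on covariates does not reveal who is missing. The reference sample has equal probabilities, so poor common support plays no part.

**Corollary 3.3.** *Assume H, and let $n=d^a$ for a fixed integer $a\ge5$. No polynomial-time algorithm finds, from the unlinked lists, a point of $\mathcal B$ at which $\ell^{ILR}$ is within $\sqrt n/d$ of its maximum over $\mathcal B$, with probability tending to one uniformly over $\mathcal P_0(d,n)$. The same holds for $(r/8)\ell^{PILR}$.*

*Proof.* Replace the output by an exact maximizer on the event of failure, and apply Theorem 3.1. Since $d\log n=o(\sqrt n/d)$, the original output has $L_\pi=O_p(1/(d\sqrt n))$ uniformly. This contradicts Theorem 3.2 with $k=0$. ∎

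*Remark 1.* The difficulty does not come from false stationary points of the expected log-likelihood. Indeed,
$$(\boldsymbol\beta_0-\boldsymbol\beta)^TE\nabla\ell^{ILR}(\boldsymbol\beta)=\sum_{i\in U}\frac{\pi_{ri}\{1-\pi_{ci}(\boldsymbol\beta)\}}{\pi_{ci}(\boldsymbol\beta)+\pi_{ri}}\{\pi_{ci}-\pi_{ci}(\boldsymbol\beta)\}(\boldsymbol\beta_0-\boldsymbol\beta)^T\mathbf x_i,$$
which is positive unless $\boldsymbol\beta$ reproduces all the true probabilities.

*Remark 2.* The bound for $L_\mu$ concerns weighting by estimated participation probabilities, as in BGS. It does not cover every estimator of $\mu$. In our construction, copying outcomes to reference records with the same covariates would estimate $\mu$ at the root-$n$ rate.

### 3.3 A matching procedure

**Theorem 3.4.** *There is a polynomial-time $0$-link procedure that satisfies, on $\mathcal P(d,n)$,*
$$EL_\pi+EL_\mu\le Cd^4\sqrt{\log n/n}.$$
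*For $1\le k\le n$, there is a polynomial-time $k$-link procedure that satisfies, on $\mathcal P(d,n)$,*
$$EL_\pi+EL_\mu\le Cd\log n/k.$$
*Hence the bound $Cd^4\log n/\kappa$ is attainable for every $0\le k\le n$.*

The first procedure repeatedly reweights the CLW score. The second links a random subsample and fits an ordinary logistic regression to it. Details are in Appendix C.

### 3.4 Comparison of the methods

When $n=d^a$, the bounds in Theorems 3.2 and 3.4 differ by a factor of order $n^{5/a}\log n$. Since $a$ is arbitrary, no bound of the form $d^C/(\kappa n^{\delta})$ with $\delta>0$ is attainable in polynomial time under H. Table 1 summarizes the results.

**Table 1.** Worst-case root mean squared error of $\hat\pi$ and of $\hat\mu/S_y$, omitting powers of $d$ and $\log n$. The last column is optimal under H.

| Records linked | Exact ILR or PILR | Polynomial time |
|---|---|---|
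| $0\le k\le\sqrt n$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $\sqrt n\le k\le n$ | $n^{-1/2}$ | $k^{-1/2}$ |

There is no conflict with the root-$n$ theory for CLW, which holds the model fixed. Here the dimension and the coefficients grow, and most participation probabilities approach one.

## 4. Concluding remarks

For the high-coverage files considered here, ILR and PILR match the rate of a linked logistic regression without any linkage. Under H, no polynomial-time method does so uniformly. Up to powers of $d$ and logarithms, mean squared error $\varepsilon$ requires either $1/\varepsilon$ linked reference records or $1/\varepsilon^2$ unlinked ones.

These are asymptotic, worst-case statements, and they do not show that a particular ILR fit is poor. We have not optimized the powers of $d$ or the population size. The lower bound also supposes that population totals of the covariates are unknown. Which totals can take the place of linkage is a natural next question.

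## Appendix A. Proof of Theorem 3.1

Put $D(\boldsymbol\beta)=N^{-1}\sum_U\{\pi_{ci}(\boldsymbol\beta)-\pi_{ci}\}^2$. The estimator (1) has $L_\pi\le D(\hat{\boldsymbol\beta})$, so by Lemma 2.1 it suffices to bound $ED(\hat{\boldsymbol\beta})$. We use a standard covering argument for likelihoods (see van de Geer, 2000).

**Lemma A.1.** *Let $\ell$ be a random $n^8$-Lipschitz function on $\mathcal B$. Suppose that for some $0<\nu\le n$,*
$$E\exp[\{\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta_0)\}/2]\le e^{-\nu D(\boldsymbol\beta)}\quad\text{for all }\boldsymbol\beta\in\mathcal B.\tag{3}$$
*If $\hat{\boldsymbol\beta}\in\mathcal B$ and $\ell(\hat{\boldsymbol\beta})\ge\ell(\boldsymbol\beta_0)-\Delta$, then $ED(\hat{\boldsymbol\beta})\le C(d\log n+\Delta)/\nu$.*

*Proof.* Take an $n^{-8}$-net of $\mathcal B$ with at most $(3n^{12})^d$ points. Let $Y$ be the maximum over the net of $\{\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta_0)\}/2+\nu D(\boldsymbol\beta)$. By (3) and Jensen's inequality, $EY\le d\log(3n^{12})$. The function $D$ is $\sqrt d$-Lipschitz. Using the net point nearest to $\hat{\boldsymbol\beta}$, we obtain $\nu D(\hat{\boldsymbol\beta})\le Y+(\Delta+1)/2+1$. ∎

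Both criteria in Theorem 3.1 have Lipschitz constant at most $2N\sqrt d\le n^8$. It remains to verify (3), whose left side factors over units.

Fix a unit and write $p=\pi_{ci}$ and $p'=\pi_{ci}(\boldsymbol\beta)$. For $0<\rho\le1$, put $z=p/(p+\rho)$, $z'=p'/(p'+\rho)$ and
$$\Gamma=\sqrt{zz'}+\sqrt{(1-z)(1-z')},\qquad H(\rho)=(p+\rho)(1-\Gamma).$$
Since $1-\Gamma\ge(1-\Gamma^2)/2$,
$$H(\rho)\ge\frac{\rho(\sqrt p-\sqrt{p'})^2}{2(p'+\rho)}\ge\frac{\rho(p-p')^2}{16}.\tag{4}$$

**The ILR case.** With $\rho=\pi_{ri}$, the unit's factor is
$$\Big[1+p\Big(\sqrt{z'/z}-1\Big)\Big]\Big[1+\rho\Big(\sqrt{\tfrac{1-z'}{1-z}}-1\Big)\Big]\le e^{-H(\rho)}.$$
By (4) and A3, condition (3) holds with $\nu=n/16$.

**The PILR case.** Take $\rho=1$ and $\lambda=r/16$, and put $v=\log\{(1-z')/(1-z)\}$. Then $|v|\le|p-p'|$. The unit's factor is
$$\big[1+p\{(z'/z)^\lambda-1\}\big]\big[1+\pi_{ri}(e^{\lambda v/\pi_{ri}}-1)\big].$$
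By concavity of $t\mapsto t^{2\lambda}$, the first bracket is at most $\exp\{2\lambda p(\sqrt{z'/z}-1)\}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the second is at most $\exp(\lambda v+\lambda v^2/16)$. Using $v\le2(e^{v/2}-1)$ and (4), the product is at most
$$\exp\{-2\lambda H(1)+\lambda(p-p')^2/16\}\le\exp\{-\lambda(p-p')^2/16\}.$$
Thus (3) holds with $\nu=n/256$. ∎

## Appendix B. Proof of Theorem 3.2

Raising $\hat\pi$ to at least $1/2$ cannot increase $L_\pi$, and $d\kappa/N\to0$ on $\mathcal P_0$. By Lemma 2.1, it therefore suffices to treat $L_\mu$. Suppose that some procedure has $d\kappa L_\mu$ uniformly bounded in probability. We may enforce its time limit, linkage budget and output range on all inputs. We construct a test that contradicts H.

Let $m\to\infty$, take $d=m(m+1)/2$, and set
$$\sigma=\frac1{m\kappa},\quad\alpha=\frac\sigma4,\quad\varepsilon=\frac\sigma{\sqrt m},\quad K=n^5,\quad M=\lceil40\log n\rceil,\quad r=\frac{2n}{KM}.$$
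These numbers and their reciprocals are polynomially bounded in $m$. We have $d\le\sqrt n\le\kappa\le n$ and $m^4\le4n$, so
$$\varepsilon\ge cn^{-11/8}.\tag{5}$$
All estimates below are for large $m$ and are uniform in $\mathbf w$.

### Step 1. Isolating one slab

For a pair $(\mathbf u,z)$, put
$$\boldsymbol\theta=\mathbf u/\|\mathbf u\|,\qquad s=\sqrt m/\|\mathbf u\|,\qquad T=m\,\mathbf w^T\boldsymbol\theta.$$
Retain the pair only if $1/2\le s\le2$, an event whose probability tends to one. For a retained pair, $\boldsymbol\theta$ is uniform on the sphere and independent of $s$. The chi density is bounded by one, so the density of $s$ is at most $8\sqrt m$. In the planted case, $z=T/s+e$ modulo one.

Let $\phi(t)=\exp\{-t^2/(2\sigma^2)\}$ and $b_s^2=\sigma^2/s^2-\alpha^2$. Define
$$\psi(z,s)=\frac{\sigma}{sb_s}\sum_{l\in\mathbb Z}\exp\Big\{-\frac{(z-l)^2}{2b_s^2}\Big\}.$$
This function does not involve $\mathbf w$. Since $b_s^2\ge3\sigma^2/(4s^2)$ and $b_s\le2\sigma\to0$, we have $0\le\psi\le2$.

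In the planted case, Gaussian convolution gives $E(\psi\mid\boldsymbol\theta,s)=\sum_l\phi(T-ls)$. Hence
$$h(\boldsymbol\theta):=E(\psi\mid\boldsymbol\theta)=\phi(T)+\sum_{l\ne0}E_s\phi(T-ls).$$
The term $l=0$ does not depend on $s$, while averaging over $s$ flattens all the others. For $1\le|l|\le4m$, the density bound gives $E_s\phi(T-ls)\le C\sigma\sqrt m/|l|$. For $|l|>4m$, we have $|T-ls|\ge|l|/4$, and these terms sum to at most $C\sigma$. Therefore
$$0\le h(\boldsymbol\theta)-\phi(T)\le C\sigma\sqrt m\log m.\tag{6}$$

Truncate each coordinate of $\boldsymbol\theta$ toward zero after $\lceil4\log_2n\rceil$ binary places, and call the result $\tilde{\boldsymbol\theta}$. Then $\tilde T=m\,\mathbf w^T\tilde{\boldsymbol\theta}$ satisfies $|\tilde T-T|\le m^{3/2}n^{-4}\le\sigma^2$.

Let $\mathbf x=(\tilde\theta_i\tilde\theta_j)_{i\le j}\in[-1,1]^d$. Expanding the square gives a vector $\boldsymbol\beta_0$ with
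$$\boldsymbol\beta_0^T\mathbf x=\tilde T^2/(2\sigma^2),\qquad\|\boldsymbol\beta_0\|\le m^2/\sigma^2\le n^4.$$
Put $g=\phi(\tilde T)$. The participation probability at $\mathbf x$ is $1/(1+g)\ge1/2$. Since $\phi$ is $(1/\sigma)$-Lipschitz, (6) gives
$$|h-g|\le\xi:=C\sigma\sqrt m\log m,\qquad n\xi^2\le\frac{C\log^2m}{m}\to0,\qquad\xi^2=o(\varepsilon).\tag{7}$$

The density of $T$ is proportional to $(1-t^2/m^2)^{(m-3)/2}$ on $[-m,m]$. It is at most $C/\sqrt m$ everywhere and at least $c/\sqrt m$ on $[-1,1]$. As $|\tilde T-T|\le\sigma$, we obtain $Eg\le C\varepsilon$ and $Eg^2\ge c\varepsilon$. Together with (7), this yields
$$\operatorname{Cov}(g,h)\ge Eg^2-(Eg)^2-2\xi Eg\ge c\varepsilon,\qquad Eh^2\le C\varepsilon.\tag{8}$$

### Step 2. The population

Fix $\mathbf w$ and draw independent uniform $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$, with corresponding values $\mathbf x_j,T_j,g_j$. Group $j$ consists of $N_j\sim\mathrm{Poisson}\{M(1+g_j)\}$ units. Each has covariates $\mathbf x_j$ and outcome $h(\boldsymbol\theta_j)$. Draw the two samples independently, with $\pi_c=1/(1+g_j)$ and $\pi_r=r$.

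Let $A_j$ and $B_j$ count the convenience and reference records in group $j$. Given the $\boldsymbol\theta_j$, the number of participants is $A_j\sim\mathrm{Poisson}(M)$. The number of nonparticipants is an independent $\mathrm{Poisson}(Mg_j)$ variable. By Chernoff's bound, with probability at least $1-2Ke^{-0.15M}\to1$,
$$M/2\le A_j\le2M\quad\text{for all }j.\tag{9}$$

Chebyshev's inequality gives
$$\frac1{KM}\sum_jN_jh(\boldsymbol\theta_j)^t=E\{(1+g)h^t\}+O_p(K^{-1/2}),\qquad t=0,1,2.$$
Likewise, $\bar h=K^{-1}\sum_jh(\boldsymbol\theta_j)=Eh+O_p(K^{-1/2})$. Thus $N=KM\{1+o_p(1)\}$ and
$$\mu-\bar h=\frac{\operatorname{Cov}(g,h)}{1+Eg}+O_p(K^{-1/2}).$$
By (5) and (8), with probability tending to one the population belongs to $\mathcal P_0(d,n)$ and satisfies
$$\mu-\bar h\ge c\varepsilon,\qquad S_y^2\le C\varepsilon.$$

By our supposition, with probability tending to one we also have $L_\mu\le m^{1/4}/(d\kappa)\le2m^{-1/4}\varepsilon$. It follows that $|\hat\mu-\mu|=o_p(\varepsilon)$. Using (5) again,
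$$P(\hat\mu-\bar h\ge2n^{-3/2})\to1.\tag{10}$$

### Step 3. Removing the linkage

Let $\mathcal D=(\boldsymbol\theta_j,A_j,B_j)_{j\le K}$. Define the *blind run* as follows. Form the two randomly ordered lists from $\mathcal D$, run the procedure, and answer every linkage request by saying that the unit is in $S_c$. Let $J$ be the set of groups containing a requested record, so that $|J|\le k$. From the output, form the weights
$$\omega_j=\frac{A_j/\hat\pi(\mathbf x_j)}{\sum_{j'}A_{j'}/\hat\pi(\mathbf x_{j'})}.$$
On (9), $0\le\omega_j\le4n/K$. Consider the events
$$F_1=\{|T_j|\le\sigma m^{1/4}\text{ for some }j\in J\},$$
$$F_2=\Big\{\sum_j(\omega_j-K^{-1})h(\boldsymbol\theta_j)\ge2n^{-3/2}\Big\}.$$

The expected number of nonparticipants in groups with $|T_j|>\sigma m^{1/4}$ is at most $KM\exp\{-(m^{1/4}-1)^2/2\}\to0$. Suppose that there are none and that $F_1$ fails. Then every answer in the blind run is correct. The run coincides with the real run that uses the same random choices, and so $\sum_j\omega_jh(\boldsymbol\theta_j)=\hat\mu$. By (10),
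$$P(F_1\cup F_2)\to1.\tag{11}$$
Given $\mathbf w$, this event depends only on $\mathcal D$ and the random choices of the blind run.

### Step 4. Simulating the samples

Take $K$ retained pairs and write $\psi_j=\psi(z_j,s_j)$. Draw independent $A_j\sim\mathrm{Poisson}(M)$. If (9) fails, stop and declare the null case. Otherwise draw, independently,
$$B_j\sim\mathrm{Bernoulli}\{r(A_j+M\psi_j)\}.\tag{12}$$
This produces $\mathcal D$ without knowledge of $\mathbf w$.

We claim that, in the planted case, its law is within $o(1)$ in total variation of the law in Step 2. The variables $(\boldsymbol\theta_j,A_j)_j$ have the same law in both constructions. Condition on them and assume (9). In both constructions the $B_j$ are then independent.

In Step 2, $B_j$ is the sum of independent $\mathrm{Binomial}(A_j,r)$ and $\mathrm{Poisson}(rMg_j)$ variables. Its mean is $\lambda_j=r(A_j+Mg_j)\in[rM/2,3rM]$. Its total variation distance from $\mathrm{Bernoulli}(\lambda_j)$ is at most $E\{B_j(B_j-1)\}\le\lambda_j^2$. These distances sum to at most $36n^2/K\to0$.

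Under (12), $B_j$ is Bernoulli with mean $r\{A_j+Mh(\boldsymbol\theta_j)\}$. By (7), its Kullback–Leibler divergence from $\mathrm{Bernoulli}(\lambda_j)$ is at most
$$\frac{(rM\xi)^2}{\lambda_j(1-\lambda_j)}\le4rM\xi^2.$$
These divergences sum to at most $8n\xi^2\to0$. Pinsker's inequality proves the claim. Hence (11) also holds for the simulated data in the planted case.

### Step 5. The test

Perform the blind run on the simulated data and compute
$$V=\sum_j(\omega_j-K^{-1})\psi_j.$$
Declare the planted case if $V\ge n^{-3/2}$, or if $z_j$ is within $3\sigma m^{1/4}$ of an integer for some $j\in J$. The test runs in time polynomial in $m$.

In either case, condition on $\mathcal D$ satisfying (9) and on the random choices of the blind run. This fixes $J$ and the $\omega_j$. The pairs $(s_j,z_j)$ remain independent. By Bayes' rule and (12), the density of each pair relative to its law given $\boldsymbol\theta_j$ is

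- at most $(A_j+2M)/A_j\le5$ when $B_j=1$;
- equal to $1+O(rM)$ when $B_j=0$.

We also have $\sum_j|\omega_j-K^{-1}|\le2$, $\max_j|\omega_j-K^{-1}|\le4n/K$ and $\sum_jB_j=O_p(n)$. The conditional mean of $V$ therefore differs from $\sum_j(\omega_j-K^{-1})E(\psi_j\mid\boldsymbol\theta_j)$ by $O_p(rM+n^2/K)$. Its conditional variance is at most $8n/K$. Thus
$$V=\sum_j(\omega_j-K^{-1})E(\psi_j\mid\boldsymbol\theta_j)+O_p(n^{-2}).\tag{13}$$

*The null case.* Here $E(\psi_j\mid\boldsymbol\theta_j)$ is a constant, so the sum in (13) vanishes and $P(V\ge n^{-3/2})\to0$. Each $z_j$ has conditional density at most $5$. The second condition of the test therefore holds with probability at most $30k\sigma m^{1/4}\le30m^{-3/4}\to0$.

*The planted case.* With probability tending to one, $F_1\cup F_2$ occurs, the remainder in (13) is smaller than $n^{-3/2}$ in absolute value, and $\max_j|e_j|\le\sigma m^{1/4}$. If $F_2$ occurs, then $V\ge n^{-3/2}$. If $F_1$ occurs, then $|T_j/s_j+e_j|\le3\sigma m^{1/4}$ for some $j\in J$. Either way, the test declares the planted case.

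Both error probabilities tend to zero, which contradicts H. The statement about expected losses follows from Markov's inequality. ∎

## Appendix C. Proof of Theorem 3.4

Both procedures return (1), so it again suffices to bound $ED(\hat{\boldsymbol\beta})$.

### The procedure with links

Put $t=rk/(6n)$ and retain each reference record independently with probability $t/\pi_{ri}$. The result is a Bernoulli($t$) sample of $U$, with expected size in $[k/6,k/2]$. Its size exceeds $k$ with probability at most $e^{-k/6}$, and in that event we return $\hat{\boldsymbol\beta}=\mathbf 0$.

Otherwise, link the retained records. Maximize over $\mathcal B$, to within one, the logistic log-likelihood of their indicators $I_{ci}$. This is a concave problem and takes polynomial time.

With $p,p'$ as in Appendix A, a unit's factor in (3) for this likelihood is
$$1-t\Big\{1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}\Big\}\le e^{-t(p-p')^2/8}.$$
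Lemma A.1 applies with $\nu=k/48$ to the estimator that ignores the budget. Hence $ED(\hat{\boldsymbol\beta})\le Cd\log n/k+e^{-k/6}\le Cd\log n/k$.

### The procedure without links

We use the shallow-cut ellipsoid method (Grötschel, Lovász and Schrijver, 1988). Rescaling the covariates to avoid dependence on the size of the coefficients goes back to Blum et al. (1998) and Cohen (1997), who treated noisy halfspaces.

For a $d\times d$ matrix $\mathbf Q$, put $\mathbf q_i=\mathbf Q^T\mathbf x_i$ and define the reweighted CLW score
$$\mathbf G(\boldsymbol\beta,\mathbf Q)=\frac rn\Big[\sum_{S_c}\frac{\mathbf q_i}{1+\|\mathbf q_i\|}-\sum_{S_r}\frac{\pi_{ci}(\boldsymbol\beta)}{\pi_{ri}}\frac{\mathbf q_i}{1+\|\mathbf q_i\|}\Big].$$
Its expectation is
$$\bar{\mathbf G}(\boldsymbol\beta,\mathbf Q)=\frac rn\sum_{U}\{\pi_{ci}-\pi_{ci}(\boldsymbol\beta)\}\frac{\mathbf q_i}{1+\|\mathbf q_i\|}.$$
Let $\tau=C_0d\sqrt{\log n/n}$ for a large constant $C_0$. We may assume $\tau\le1$, since otherwise the required bound on $D$ is trivial.

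**The algorithm.** Maintain an ellipsoid $\{\bar{\boldsymbol\beta}+\mathbf Q\mathbf u:\|\mathbf u\|\le1\}$, starting from $\bar{\boldsymbol\beta}=\mathbf 0$ and $\mathbf Q=2n^4\mathbf I$. Evaluate $\mathbf G$ at the $2d$ test points $\bar{\boldsymbol\beta}+\mathbf Q\mathbf u'$, where $\mathbf u'=\pm\mathbf e_j/(4d)$ and the $\mathbf e_j$ are the coordinate vectors.

If all values have norm at most $8d\tau$, return $\bar{\boldsymbol\beta}$. Otherwise choose a value with larger norm, put $\mathbf v=\mathbf G/\|\mathbf G\|$, and update
$$\bar{\boldsymbol\beta}\leftarrow\bar{\boldsymbol\beta}+\frac{\mathbf Q\mathbf v}{2d+2},\qquad\mathbf Q\leftarrow\mathbf Q\{\lambda_2\mathbf I+(\lambda_1-\lambda_2)\mathbf v\mathbf v^T\},$$
where $\lambda_1=(2d+1)/(2d+2)$ and $\lambda_2^2=(d^2-1/4)/(d^2-1)$. If more than $t_0=8d(d+1)\log(2n^5)$ updates are called for, return $\mathbf 0$.

The new ellipsoid contains every point of the old one with $\mathbf v^T\mathbf u\ge-1/(2d)$. Indeed, the convex function
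$$t\mapsto\frac{\{t-1/(2d+2)\}^2}{\lambda_1^2}+\frac{1-t^2}{\lambda_2^2}$$
equals one at $t=1$ and at $t=-1/(2d)$. Each update multiplies the volume by $\lambda_1\lambda_2^{d-1}\le e^{-1/(8d+8)}$. Since $\lambda_2^{t_0}\le(2n^5)^6$, all matrices and test points have norm at most $n^C$.

**Sampling error.** Fix $\boldsymbol\beta$, $\mathbf Q$ and a unit vector. The component of $\mathbf G-\bar{\mathbf G}$ along that vector is a sum of independent centred terms, each bounded by $2/n$, with total variance at most $6/n$. Both $\mathbf G$ and $\bar{\mathbf G}$ are $n^8$-Lipschitz in $(\boldsymbol\beta,\mathbf Q)$.

Apply Bernstein's inequality on an $n^{-9}$-net of these arguments and a $1/2$-net of unit vectors. The product net has log-cardinality at most $Cd^2\log n$. For large $C_0$, with probability at least $1-1/n$,
$$\|\mathbf G-\bar{\mathbf G}\|\le\tau/2\quad\text{whenever }\|\boldsymbol\beta\|,\|\mathbf Q\|\le n^C.\tag{14}$$
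Assume (14) from now on.

**Termination.** We show that the ellipsoid always contains the ball of radius $1/n$ around $\boldsymbol\beta_0$. This is true initially. Let $\boldsymbol\beta^\circ=\bar{\boldsymbol\beta}+\mathbf Q\mathbf u^\circ$ be a point of the ball, with $\|\mathbf u^\circ\|\le1$. Define $\mathbf G^\circ$ like $\bar{\mathbf G}$, with $\pi_{ci}(\boldsymbol\beta^\circ)$ in place of $\pi_{ci}$. Then
$$\|\mathbf G-\mathbf G^\circ\|\le\tau/2+3\sqrt d/(4n)\le\tau.$$
At any test point, $(\mathbf u^\circ-\mathbf u')^T\mathbf G^\circ\ge0$, because the logistic function is increasing. Hence $(\mathbf u^\circ-\mathbf u')^T\mathbf G\ge-2\tau$. If $\|\mathbf G\|>8d\tau$, it follows that
$$\mathbf v^T\mathbf u^\circ\ge-\frac1{4d}-\frac1{4d}=-\frac1{2d},$$
so $\boldsymbol\beta^\circ$ survives the update. Comparing volumes shows that there are at most $t_0$ updates.

**Accuracy.** At termination, write $\boldsymbol\beta_0=\bar{\boldsymbol\beta}+\mathbf Q\mathbf u_0$ with $\|\mathbf u_0\|\le1$. Every test point has $\|\bar{\mathbf G}\|\le9d\tau$, and therefore
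$$\sum_{\mathbf u'}(\mathbf u_0-\mathbf u')^T\bar{\mathbf G}(\bar{\boldsymbol\beta}+\mathbf Q\mathbf u',\mathbf Q)\le36d^2\tau.\tag{15}$$
Each unit contributes a nonnegative amount at each test point.

Let $\delta_i=|\pi_{ci}-\pi_{ci}(\bar{\boldsymbol\beta})|$. For each $j$, one of the two test points moves unit $i$'s linear predictor away from its true value, by $|q_{ij}|/(4d)$. At that point the error in the probability is at least $\delta_i$. Since $\sum_j|q_{ij}|\ge\|\mathbf q_i\|$, the left side of (15) is at least
$$\frac rn\sum_U\frac{\delta_i\|\mathbf q_i\|}{4d(1+\|\mathbf q_i\|)}.$$
Finally, $\delta_i\le\min(1,\|\mathbf q_i\|)\le2\|\mathbf q_i\|/(1+\|\mathbf q_i\|)$ and $r/n\ge1/N$. The last display is thus at least $D(\bar{\boldsymbol\beta})/(8d)$, and so $D(\bar{\boldsymbol\beta})\le288d^3\tau$. Allowing for the failure of (14),
$$ED(\hat{\boldsymbol\beta})\le288d^3\tau+1/n\le Cd^4\sqrt{\log n/n}.\qquad∎$$
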